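\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Structured Adversarial Training Is a High-Pass Filter:\\ Sharp Rank and Radius Thresholds for Removing Spurious Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial Training (AT) with one perturbation per domain has been reported to improve Out-of-Distribution (OOD) generalization where sample-wise AT does not. A shared perturbation moves both classes alike, so it is unclear how it can tell a spurious feature from an invariant one. We answer this question for Gaussian $N\times N$ images and unrestricted predictors: the perturbation selects features by their polynomial order. Shared perturbations of rank $N^a$ and radius $N^b$, with $b>1/2$, have the sharp cutoff
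\[
q^*=\frac{1+a}{2-\min\{2b,\,1+a\}}.
\]
A random feature of order above $q^*$ can be recovered under every perturbation. One of order below $q^*$ can be made asymptotically independent of the perturbed image. At full rank, we prove that \emph{every} feature of order below the cutoff is erased. The proof rests on a van der Corput inequality with the optimal power of the dimension. When the cutoff separates the spurious feature from the invariant one, domain-wise AT followed by averaging over the adversary's perturbations recovers the invariant predictor, even from one training domain. Sample-wise AT does not converge to this predictor at any radius.
\end{abstract}

\section{Introduction}

A classifier that relies on background or style fails when their correlation with the label changes \cite{irm,nagarajan}. Adversarial training (AT) \cite{madry} is a natural remedy, since it discourages the use of fragile features. Wang et al.\ \cite{wang} found, however, that sample-wise AT does little for out-of-distribution (OOD) accuracy and deteriorates at large radii, while a perturbation shared by a whole domain can be much larger. They proposed two domain-wise methods, MAT and its low-rank variant LDAT, and attributed their success to the filtering of background and style.

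Whether such filtering takes place, and what it selects, has remained unclear. The analysis in \cite{wang} concerns a linear classifier in two dimensions. It bounds the reliance on the spurious feature from below, so it cannot certify that this reliance is small. Moreover, a nonlinear predictor may detect a large shared perturbation, subtract it, and use the spurious feature as before. To remove a feature, the adversary must hide it from every predictor without seeing the sample.

We determine when this is possible for polynomial features of Gaussian images. Mean color is a statistic of order one, and the pixel covariances that describe texture have order two. We model the object by a feature of higher order. A sample-wise adversary destroys all these features at the same constant scale. A domain-wise adversary destroys them at polynomially separated scales, starting with the simplest. Our contributions are as follows:
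\begin{itemize}
\item For MAT, every feature of order $q$ is erased once the radius exceeds $N^{1-1/q}$ by a power of $N$. This exponent is optimal for each $q$ (Theorem~\ref{mat}).
\item For LDAT, we find the threshold in rank and radius for random features. At large radii the critical rank is $N^{(q-1)/(q+1)}$, and the radius no longer matters (Theorem~\ref{ldat}).
\item We deduce that structured AT recovers the invariant predictor in a task where ERM and sample-wise AT do not (Theorem~\ref{ood} and Proposition~\ref{at}).
\end{itemize}

\section{Related Work}

\textbf{AT and Spurious Features.} The OOD guarantees of \cite{volpi,yi} concern sample-wise perturbations and shifts of small Wasserstein distance. Sample-wise AT can even increase the reliance on spurious features \cite{moayeri}; see \cite{wpw} for a recent analysis of a two-stage proxy. Closest to \cite{wang} is the work of Xin et al.\ \cite{xin}, who relate the linearization of domain-wise AT to the IRM penalty. We study the exact objective, at radii where no linearization applies. Our task follows the view that spurious features are simpler than invariant ones \cite{shah}, which Qiu et al.\ \cite{qiu} formalized through the degree of Boolean functions.

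\textbf{Universal Perturbations.} These were introduced in \cite{uap} and used for training in \cite{uat}. Existing bounds show that a given classifier can be fooled, under assumptions on its decision regions \cite{geometry,dohmatob}. Classifier-independent bounds for sample-wise perturbations follow from Gaussian isoperimetry \cite{fawzi}. We construct one distribution of shared perturbations that hides a feature from all classifiers.

\textbf{Mathematical Tools.} Multidimensional van der Corput estimates turn a lower bound on a derivative into a lower bound on the function \cite{ccw,steinerberger}, usually in a fixed dimension. We need the dependence on the dimension, uniformly over operators. Our decomposition of tensors is in the spirit of polynomial regularity lemmas \cite{ds} and simultaneous smoothing \cite{df}. We also use the Cornish--Fisher idea of prescribing cumulants by a polynomial change of variables, flattening bounds for matrix chaos \cite{hp,blnv}, the contraction criterion for asymptotic independence \cite{nr}, and the second moment method for spiked tensors \cite{pwb}. We prove the versions that we need.

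\section{Limits of Sample-wise AT on Nonlinear Features}

\subsection{Preliminaries}

\textbf{Notations.} Let $d=N^2$ and let $\gamma$ be the standard Gaussian measure on $\R^{N\times N}=\R^d$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. A typical image has $|x|\approx N$. Limits are taken as $N\to\infty$, with all orders, exponents and label probabilities fixed.

\textbf{Features.} A \emph{feature of order $q$} is a map $s:\R^d\to\{\pm1\}$ that is a Boolean function of the signs of a bounded number of polynomials of degree at most $q$. A \emph{random feature of order $q$} is $\sgn\langle H,x^{\otimes q}\rangle$, where the tensor $H$ has independent $N(0,1)$ entries. Statements about random features hold in probability over $H$.

\textbf{An OOD Task.} We embed the cow--camel task of \cite{wang,nagarajan} in an image, with label noise as in Colored MNIST \cite{irm}. The invariant feature $u$ is a random feature of order $q_{\rm inv}$. The spurious feature $s$ has order $q_{\rm sp}$ and is chosen independently of $u$. Both $\gamma(s=1)$ and $\gamma(s=-1)$ are bounded below. A sample of domain $e$ is drawn as follows:
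\begin{enumerate}
\item The label $y$ is uniform on $\{\pm1\}$.
\item Independently given $y$, a sign $U$ equals $y$ with probability $\pi\in(\frac12,1)$, and a sign $S$ equals $y$ with probability $p_e$.
\item The image $X$ has law $\gamma(\,\cdot\mid u=U,\ s=S)$.
\end{enumerate}
There are $M\ge1$ training domains, with $p_e\in(\frac12,1)$. A test domain may have any $p_e\in[0,1]$. Predictors are arbitrary Borel functions $f:\R^d\to[-1,1]$, and we use the squared loss. With $\mu=2\pi-1$, the \emph{invariant predictor} $f^*=\mu u$ has risk $R^*=1-\mu^2$ in every domain. It is Bayes optimal for $p_e=\frac12$, so it minimizes the worst-case test risk. A \emph{near-minimizer} of an objective attains its infimum up to $o(1)$.

\subsection{Failure at Every Radius}

Sample-wise AT minimizes $\frac1M\sum_e\E_e\sup_{|\delta|\le\epsilon}(f(X+\delta)-y)^2$. ERM is the case $\epsilon=0$.

\begin{proposition}\label{at}
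For every sequence of radii $\epsilon\ge0$, the near-minimizers of sample-wise AT stay bounded away from $f^*$ in $L^2(\gamma)$. If $\epsilon\to\infty$, they converge to $0$.
\end{proposition}

The proof is in Appendix~\ref{app:ood}.

\section{The Cutoff of Structured AT}

Fix $a\in(0,1]$ and $b>0$, and put $l=\lceil N^a\rceil$ and $\epsilon=N^b$. Structured AT minimizes
\[
R_\Delta(f)=\frac1M\sum_e\sup_{\delta\in\Delta}\E_e(f(X+\delta)-y)^2,
\qquad \Delta=\{\delta:\rank\delta\le l,\ |\delta|\le\epsilon\}.
\]
This is the population objective of LDAT on one channel. MAT uses convex combinations of perturbations of norm at most $\epsilon$. These fill the ball, so its objective is the case $a=1$.

\begin{definition}
Let $X\sim\gamma$. A feature $s$ \emph{survives} if some $\hat s:\R^d\to\{\pm1\}$ satisfies
\[
\sup_{\delta\in\Delta}\Pr[\hat s(X+\delta)\ne s(X)]\to0.
\]
It is \emph{erased} if some random $Z\in\Delta$, independent of $X$, satisfies
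\[
\sup_{|f|\le1}|\Cov(f(X+Z),s(X))|\to0.
\]
\end{definition}

\subsection{MAT: Every Low-order Feature Is Erased}

\begin{theorem}\label{mat}
Let $a=1$. If $b>1-1/q$, then every feature of order $q$ is erased. If $b<1-1/q$, then a random feature of order $q$ survives.
\end{theorem}

The erasing perturbation can be polynomially smaller than the image. Gaussian noise of that size leaves every feature of bounded order essentially unchanged, so the noise has to be designed for the feature. The next theorem provides the design. For a tensor $H$ of order $q$, write $H(\partial)=\sum H_{i_1\dots i_q}\partial_{i_1}\cdots\partial_{i_q}$.

\begin{theorem}\label{vdc}
For every $q\ge1$ and $\tau>0$ there is a constant $C$ with the following property. For every dimension $d$, every $H\in(\R^d)^{\otimes q}$ and every $\epsilon>0$, there is a probability measure $\nu$ on $\{|z|\le\epsilon\}$ such that all smooth $g$ satisfy
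\[
\Big|\int H(\partial)g\,d\nu\Big|\le C\,d^{(q-1)/2+\tau}\,\epsilon^{-q}\,|H|\sup_{|z|\le\epsilon}|g(z)|.
\]
The exponent $(q-1)/2$ cannot be lowered.
\end{theorem}

For the Laplacian, a bound of this strength follows from the maximum principle \cite[Proposition 2]{steinerberger}. General operators have no such principle, and integration by parts against a Gaussian gives only $d^{q/2}$. The gain of $\sqrt d$ is what brings the radius below the norm of an image. Appendices~\ref{app:vdc} and~\ref{app:mat} prove the two theorems.

\subsection{LDAT: The Rank Caps the Cutoff}

Put
\[
\bar b=\min\Big\{b,\frac{1+a}2\Big\},\qquad q^*=\frac{1+a}{2(1-\bar b)}\in(0,\infty].
\]

\begin{theorem}\label{ldat}
A random feature of order $q$ survives if $q>q^*$. It is erased if $q<q^*$ and $b>1/2$.
\end{theorem}

For $q\ge2$, the condition $b>1/2$ already follows from $q<q^*$. The proof is in Appendix~\ref{app:ldat}. The rank enters twice. It limits the number of degrees of freedom of $\delta$ to $O(lN)$, and it lets a predictor cancel $\delta$ up to an error of size $O(\sqrt{lN})$. Table~\ref{tab} lists the resulting thresholds.

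\begin{table}[h]
\centering
\caption{Thresholds for erasing a random feature, at the level of exponents.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Order & $1$ & $2$ & $3$ & $q$\\
\midrule
Radius, at full rank (MAT) & $1$ & $N^{1/2}$ & $N^{2/3}$ & $N^{1-1/q}$\\
Rank, at large radius (LDAT) & $1$ & $N^{1/3}$ & $N^{1/2}$ & $N^{(q-1)/(q+1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{OOD Guarantee}

Call probability measures $\nu_1,\dots,\nu_M$ on $\Delta$ a \emph{near-optimal adversary} if
\[
\inf_h\frac1M\sum_e\E_e\int(h(X+\delta)-y)^2\,d\nu_e(\delta)\ge\inf R_\Delta-o(1).
\]

\begin{theorem}\label{ood}
Let $q_{\rm sp}<q^*<q_{\rm inv}$. Assume either that $a=1$, or that $s$ is a random feature and $b>1/2$. Then:
\begin{enumerate}
\item[(i)] $\inf R_\Delta=R^*+o(1)$, and near-optimal adversaries exist.
\item[(ii)] For every near-minimizer $f$ of $R_\Delta$ and every near-optimal adversary, the predictor $\bar f(x)=\int f(x+\delta)\,d\nu_1(\delta)$ satisfies $\|\bar f-f^*\|_{L^2(\gamma)}\to0$.
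\item[(iii)] For every fixed $\lambda>0$, every near-minimizer $f$ of
\[
R_\Delta(f)+\lambda\sup_{\delta\in\Delta}\E_1(f(X+\delta)-f(X))^2
\]
satisfies $\|f-f^*\|_{L^2(\gamma)}\to0$, with no averaging.
\end{enumerate}
The predictors in (ii) and (iii) have risk $R^*+o(1)$ and accuracy $\pi-o(1)$ in every test domain.
\end{theorem}

The proof is in Appendix~\ref{app:ood}.

\textbf{Remark.} The spurious feature may predict the training labels far better than the invariant one, and the two may occupy the same pixels. Suppose that $q_{\rm sp}=2$ and $q_{\rm inv}=3$. The theorem then covers MAT for $\frac12<b<\frac23$, and LDAT for $\frac13<a<\frac12$ and every $b\ge\frac34$. With a smaller rank exponent both random features survive, and with a larger one each is erased. This agrees qualitatively with the observation in \cite{wang} that accuracy drops at both very small and very large ranks.

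\section{Conclusion}

Structured AT filters polynomial features by their order, and its rank and radius determine a sharp cutoff. When the spurious feature lies below the cutoff and the invariant feature lies above it, the method yields the invariant predictor. Our results concern population objectives on Gaussian images, and do not address gradient dynamics or the boundary $q=q^*$. Under a rank constraint we have proved erasure only for random features. Whether the same threshold holds there for every feature is open.

\appendix

\section{Proof of Theorem~\ref{vdc}}\label{app:vdc}

For $q=1$, take the uniform measure on the diameter parallel to $H$. Let $q\ge2$. We write $H$ as a sum of compositions of tensors with bounded flattenings. We then realize each such tensor as a cumulant of a nearly Gaussian noise, and compose these noises.

\textbf{Notations.} The Euclidean spaces below have dimension $O(d)$. Constants may depend on $q$, $\tau$ and the auxiliary integers $K,D$, but not on $d$ or $H$. For a random variable $\zeta$ and a number $r$, we write $\zeta\prec r$ if $\|\zeta\|_{L^p}\le C_{p,c}d^cr$ for all $p<\infty$ and $c>0$. Test functions $g$ are smooth and bounded with bounded derivatives, and $\|g\|_{C^j}=\max_{|\alpha|\le j}\|\partial^\alpha g\|_\infty$. We denote a standard Gaussian vector by $W$ and its Wick powers by $\wick{W^{\otimes m}}$; see \cite{janson} for Wick calculus.

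For a tensor $T$ and a set $S$ of its indices, the \emph{flattening} $T_S$ is the matrix whose rows are indexed by $S$ and whose columns are indexed by the rest. Put $\|T\|_S=\|T_S\|$ and $\rho_S(T)=T_ST_S^\top$. If $S'\subset S$, then $\rho_{S'}$ is a partial trace of $\rho_S$. Hence
\begin{equation}\label{mono}
\rho_S(T)\preceq\rho_S(T')\quad\Longrightarrow\quad\|T\|_{S'}\le\|T'\|_{S'}\ \text{ for all }S'\subset S.
\end{equation}
Let $\|T\|_\flat$ be the maximum of $\|T\|_S$ over nonempty proper sets $S$.

A \emph{gate} is a multilinear map $B$ with at least two inputs, such that $\|B\|_S=O(1)$ for every nonempty proper subset $S$ of its input indices. A \emph{formula} is a scalar multilinear form obtained by composing gates along a rooted tree, with each argument used once.

\subsection{Decomposition into Formulas}

\begin{lemma}\label{decomp}
Let $A$ be a $j$-linear form, $2\le j\le q$, with $|A|^2=O(d)$ and $\|A\|_{\{i\}}=O(1)$ for each index $i$. Then $A$ is a sum of $O(1)$ formulas.
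\end{lemma}

\begin{proof}
We use induction on $j$. Regard the singletons as treated, and treat the sets $S$ with $2\le|S|<j$ in order of nondecreasing size. To treat $S$, let $\Pi$ be the spectral projection of $\rho_S(A)$ onto $(1,\infty)$, acting on the indices $S$. Set $\Pi A$ aside and replace $A$ by $A-\Pi A$. This does not increase $|A|$, and it makes $\|A\|_S\le1$. Also $\rank\Pi\le|A|^2=O(d)$.

We claim that $\|A\|_{S'}$ stays $O(1)$ for each previously treated $S'$. If $S'\subset S$, it does not increase, by \eqref{mono}. If $S'\cap S=\emptyset$, it does not increase because $I-\Pi$ acts on the columns. Otherwise $S\setminus S'$ and $S'\setminus S$ are nonempty and smaller than $S$, so both have been treated. Write $\Pi=VV^\top$ with $V$ an isometry, viewed as a tensor with indices $S$ and a new index $c$. As an operator from the indices $S'$ to the others, $\Pi A$ factors in two steps. First apply $V^\top A$ to the indices $S'\setminus S$. Then apply $V$ to the indices $(S\cap S')\cup\{c\}$. Since $\rho_S(V)=\Pi\preceq\rho_S(A)$,
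\[
\|\Pi A\|_{S'}\le\|V^\top A\|_{S'\setminus S}\,\|V\|_{S\setminus S'}\le\|A\|_{S'\setminus S}\,\|A\|_{S\setminus S'}=O(1).
\]
This proves the claim. The form that remains at the end is therefore a gate.

Consider a piece that was set aside, with singular value decomposition $\Pi A=\sum_c\lambda_cv_c\otimes w_c$. It is the composition of the map $B=(\lambda_cv_c)_c$, with inputs $S$, and the form $A'=\sum_ce_c\otimes w_c$. We have $\rho_S(B)\preceq\rho_S(A)$, and the proper subsets of $S$ had been treated, so $B$ is a gate. The form $A'$ has order $j-|S|+1\in[2,j)$. It satisfies $|A'|^2=\rank\Pi$ and $\|A'\|_{\{c\}}\le1$, and $\rho_{S^c}(A')\preceq\rho_{S^c}(A)$ because every $\lambda_c>1$. The induction hypothesis applies to $A'$.
\end{proof}

\subsection{Norm Bounds}

Call a random vector $y$ \emph{tame} if all deterministic matrices $M_i$ of dimensions $O(d^q)$ satisfy
\[
\Big\|\sum_iy_iM_i\Big\|\prec\max\Big\{\Big\|\sum_iM_iM_i^\top\Big\|,\Big\|\sum_iM_i^\top M_i\Big\|\Big\}^{1/2}.
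\]
Subvectors of tame vectors are tame, as are sums and concatenations of $O(1)$ tame vectors. Taking the $M_i$ to be the columns of a matrix $R$ gives $|Ry|\prec|R|$. For a tensor $U$ of order $m+1\ge2$, let $\hat U(W)$ be the vector obtained by contracting its last $m$ indices with $\wick{W^{\otimes m}}$. We call these the \emph{Gaussian indices}.

\begin{lemma}\label{norms}
The following hold for tensors of bounded order.
\begin{enumerate}
\item[(i)] Contract $U$ and $V$ along at least one pair of indices, so that each keeps a free index. The result has $\flat$-norm at most $\|U\|_\flat\|V\|_\flat$.
\item[(ii)] Let $U$ have a row index and a column index, each with $O(d^q)$ values, and $m\ge0$ Gaussian indices. Suppose that $\|U\|_S\le1$ whenever $S$ separates the row index from the column index. Then the matrix $F=\langle U,\wick{W^{\otimes m}}\rangle$ has $\|F\|\prec1$.
\item[(iii)] If $\|U\|_\flat\le1$, then $\hat U(W)$ is tame. In particular, $W$ is tame.
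\end{enumerate}
\end{lemma}

\begin{proof}
(i) Any nontrivial split of the free indices separates an index of $U$ from an index of $V$. Call the side of the former the input. The flattening first applies $U$ to its input indices, and then applies $V$ to its input and contracted indices. Both steps are nontrivial flattenings tensored with an identity.

(ii) By Wick's formula, $\E\tr(FF^\top)^p$ is a sum over $O_p(1)$ pairings of the Gaussian indices, with no pair inside one factor. Read the factors in order, and treat a Gaussian index as an input if its partner came earlier. Each term is then the trace of an operator on the row space. This operator is a product of $2p$ admissible flattenings tensored with identities, so its norm is at most $1$. Hence $\E\|F\|^{2p}=O_p(d^q)$ for every $p$.

(iii) Apply (ii) to $\sum_iM_i\otimes U_i$, where $U_i$ is $U$ with its first index fixed. In an admissible flattening, we may assume by transposing that some Gaussian index is on the column side. First apply $U$ to the Gaussian indices on that side. Then apply $(M_i)_i$ to the index $i$ and the column index. The two norms are at most $1$ and $\|\sum_iM_iM_i^\top\|^{1/2}$.
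\end{proof}

\subsection{Noise with a Prescribed Cumulant}

\begin{lemma}\label{exp}
Fix $2\le j\le q$ and $K\ge1$. For tensors $T$ of order $j$ there is a map $\Phi_T(W)=W+\sum_U\hat U(W)$ with the following properties. The sum runs over a fixed finite list. Each $U$ is a constant multiple of a contraction of $k$ copies of $T$, where $1\le k\le K$, and $\|U\|_\flat=O(\|T\|_\flat^k)$. If $\|T\|_\flat,\|T'\|_\flat\le1$ and $t\ge0$, then
\[
\mathcal E(g):=\frac{d}{d\theta}\Big|_{\theta=0}\E g(\Phi_{tT+\theta T'}(W))-\E\,(T'(\partial)g)(\Phi_{tT}(W))
\]
satisfies $|\mathcal E(g)|\le C\,d^{3q+1}\,t^K(1+t)^C\|g\|_{C^j}$.
\end{lemma}

The power of $d$ in this bound does not depend on $K$.

\begin{proof}
\textbf{Construction.} For any list of tensors, a Gaussian shift gives the identity of formal power series
\[
\E e^{\xi\cdot\Phi}=e^{|\xi|^2/2}\,\E\exp\Big(\sum_U\xi\cdot\hat U(W+\xi)\Big).
\]
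By the diagram formula for cumulants, the logarithm of the last expectation is a weighted sum over connected diagrams. The vertices are copies of the tensors $U$, and the edges pair Gaussian indices of distinct vertices. All other indices, including the first index of every vertex, are contracted with $\xi$. A one-vertex diagram contributes $U(\xi,\dots,\xi)$.

Start with the list $\{T\}$. For $k=2,\dots,K$ in turn, take each diagram that has at least two vertices and $k$ copies of $T$ in total. Leave its $\xi$-indices free, and add minus the resulting weighted tensor to the list. This cancels all terms of degree $k$ in $T$ and changes no term of lower degree. Every vertex has a free index, so the new tensor has order at least two, and repeated use of Lemma~\ref{norms}(i) bounds its $\flat$-norm. The same bound holds when one copy of $T$ is replaced by $T'$. We obtain
\[
\E e^{\xi\cdot\Phi_T}=\exp\big(|\xi|^2/2+\langle T,\xi^{\otimes j}\rangle\big)+(\text{terms of degree}>K\text{ in }T).
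\]
Comparing coefficients in $\xi$ shows that, for every polynomial $g$, $\mathcal E(g)$ is a polynomial in $t$ divisible by $t^K$.

\textbf{Integration by parts.} Write $\Phi=\Phi_{tT}$, let $\dot\Phi$ be the derivative in $\theta$ at $0$, and let $I+\Gamma$ be the Jacobian of $\Phi$. Put $J=\sum_{k<K}(-\Gamma)^k$, so that $(I+\Gamma)J=I-(-\Gamma)^K$. For a polynomial $F(t,W)$, the chain rule and Gaussian integration by parts give
\[
\E[F\,(\partial_ig)(\Phi)]=\E\Big[g(\Phi)\sum_k(W_k-\partial_k)(FJ_{ki})\Big]+\sum_k\E\big[F\,((-\Gamma)^K)_{ki}\,(\partial_kg)(\Phi)\big].
\]
Apply this once to $\E[\dot\Phi\cdot\nabla g(\Phi)]$, and $j$ times to the other term of $\mathcal E(g)$, always continuing with the first term on the right. This yields
\[
\mathcal E(g)=\sum_{|\alpha|\le j}\E[\Xi_\alpha(t,W)\,(\partial^\alpha g)(\Phi)],
\]
with polynomials $\Xi_\alpha$ of bounded degree that do not depend on $g$. For $\alpha\ne0$ they are divisible by $t^K$, since $\Gamma$ is divisible by $t$.

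So is $\Xi_0$. Otherwise let $t^k\Xi(W)$, with $k<K$, be its lowest nonzero term. Since $\Phi=W+O(t)$, the construction gives $\E[\Xi(W)g(W)]=0$ for every polynomial $g$. Taking $g=\Xi$ is a contradiction.

\textbf{Size of the coefficients.} Each $\Xi_\alpha$ is a sum of $O(d^{2j})$ products of $O(1)$ factors. A factor is an entry of $T'$, a coordinate of $W$, or an entry of a $W$-derivative of $\dot\Phi$, $J$ or $\Gamma^K$. Fixing indices of a tensor does not increase its flattening norms. By Lemma~\ref{norms}(ii), every matrix $\partial^\beta\nabla\hat U$ therefore has operator norm $\prec1$, and so does any product of $O(1)$ such matrices. The coordinates of $\hat U$ are also $\prec1$. Thus every $t$-coefficient of every factor is $\prec1$. Summing over the $O(d^j)$ values of $\alpha$ completes the proof.
\end{proof}

\subsection{Composing the Noises}

\begin{lemma}\label{compose}
Let $P$ be a formula with $h$ gates and at most $q$ arguments, viewed as a polynomial on the direct sum of its argument spaces. Put $t=d^{-\tau}$. For every $D$ there is a tame vector $y$ such that all test functions satisfy
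\[
t^h\,|\E\,(P(\partial)g)(y)|\le\|g\|_\infty+O(d^{-D})\|g\|_{C^q}.
\]
\end{lemma}

\begin{proof}
We use induction on $h$. For $h=0$ we have $P(\xi)=\xi$ on $\R$, and $y\sim N(0,1)$ works.

For $h\ge1$, choose a gate $B=(B_i)_i$ whose inputs are all arguments of $P$. Then $P=\sum_iP_i(\xi')B_i(\xi'')$, and $\tilde P(\xi',\omega)=\sum_iP_i(\xi')\omega_i$ is a formula with $h-1$ gates. Regard each $B_i$ as a tensor on the direct sum of the input spaces of $B$, so that $\|B_i\|_\flat=O(1)$. Put $T(w)=\sum_iw_iB_i$. Choose $K$ large in terms of $q,\tau,D$. Let $\chi$ be a standard smooth cutoff, equal to $1$ for $|w|\le d$ and to $0$ for $|w|\ge2d$, and define
\[
G(y',w)=\chi(w)\,\E\, g(y',\Phi_{tT(w)}(W)).
\]
Then $\|G\|_\infty\le\|g\|_\infty$. Since $\Phi$ is polynomial in $(w,W)$, we have $\|G\|_{C^q}=O(d^{C_K})\|g\|_{C^q}$ for some $C_K$. The induction hypothesis with $D+C_K$ gives a tame vector $(y',w)$ such that
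\begin{equation}\label{ind}
t^{h-1}|\E\,(\tilde P(\partial)G)(y',w)|\le\|g\|_\infty+O(d^{-D})\|g\|_{C^q}.
\end{equation}

Apply tameness to $M_i=(B_i)_S$. The two variance matrices are $\rho_S(B)$ and $\rho_{S'}(B)$, where $S'$ consists of the other inputs. As $B$ is a gate, $\|T(w)\|_\flat\prec1$. Take $W$ independent of $(y',w)$ and put $y=(y',\Phi_{tT(w)}(W))$. Conditioning on $w$ and using Lemma~\ref{norms}(iii) shows that $y$ is tame.

On the event $|w|<d$, apply Lemma~\ref{exp} to each $P_i(\partial)g$, in the direction $B_i$ and with parameter $t\|T(w)\|_\flat$. This gives
\[
(\tilde P(\partial)G)(y',w)=t\,\E_W(P(\partial)g)(y)+\text{error},\qquad \text{error}\prec d^{c}t^K\|g\|_{C^q},
\]
where $c$ depends only on $q$. For our choice of $K$, the expected error is $O(d^{-D})\|g\|_{C^q}$. Since $|w|\prec\sqrt d$, the event $|w|\ge d$ has probability smaller than every power of $1/d$. On it, both sides are polynomially bounded multiples of $\|g\|_{C^q}$. Substituting into \eqref{ind} proves the lemma.
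\end{proof}

\textbf{Proof of the inequality.} Normalize $|H|^2=d$. Put $R_i=(I+\rho_{\{i\}}(H))^{1/2}$, so that $|R_i|^2=2d$. The tensor $A=(R_1^{-1}\otimes\dots\otimes R_q^{-1})H$ has $|A|^2\le d$ and $\|A\|_{\{i\}}\le1$. By Lemma~\ref{decomp}, it is a sum of $O(1)$ formulas $P$, each with fewer than $q$ gates. Take independent vectors $y^P$ from Lemma~\ref{compose}, with $D$ large, and put
\[
Z=\sum_P\sum_{i=1}^qR_i\,y^P_i,\qquad\text{so that}\qquad|Z|\prec\sqrt d.
\]
For each $P$, condition on the other summands, whose sum we call $z$, and apply the lemma to $y\mapsto g(z+\sum_iR_iy_i)$. This function has $C^q$ norm $O(d^q)\|g\|_{C^q}$. Since $\sum_PP(R_1\partial,\dots,R_q\partial)=H(\partial)$, we get
\[
|\E\,(H(\partial)g)(Z)|\le O(d^{q\tau})\|g\|_\infty+O(1)\|g\|_{C^q}.
\]
This remains true if we replace $Z$ by $0$ when $|Z|>d^{1/2+\tau}$. Now add to $Z$ an independent vector whose coordinates are i.i.d.\ with a fixed smooth density supported in $[-1,1]$. This replaces $g$ by a convolution whose $C^q$ norm is $O(\|g\|_\infty)$.

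We have found a measure on the ball of radius $2d^{1/2+\tau}$ for which the integral of $H(\partial)g$ is $O(d^{q\tau-1/2})|H|\,\|g\|_\infty$. Rescale it to radius $\epsilon/2$, multiply $g$ by a cutoff supported in the ball of radius $\epsilon$, and rename $2q\tau$ as $\tau$.

\textbf{Proof of optimality.} Let $H$ be the symmetrization of a standard Gaussian tensor, and let $g(z)=\langle H,z^{\otimes q}\rangle$. Then $H(\partial)g=q!\,|H|^2$. With high probability $|H|\asymp d^{q/2}$, while a net argument gives $\sup_{|z|\le\epsilon}|g|=O(\sqrt d\,\epsilon^q)$. \qed

\section{Proof of Theorem~\ref{mat}}\label{app:mat}

The survival claim is the case $a=1$ of Theorem~\ref{ldat}. We prove erasure.

The Carbery--Wright inequality \cite{cw} states that $\gamma(|P|\le\eta)\le Cq\eta^{1/q}$ for a polynomial $P$ of degree at most $q$ with $\E P^2=1$. Such a polynomial also has $\E|\nabla^jP|^2=O(1)$. By Taylor's formula, every feature $s$ of order $q$ satisfies, uniformly in $N$,
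\begin{equation}\label{stable}
\gamma\{x:s\text{ is not constant on the ball of radius }\eta\text{ around }x\}\to0\quad\text{as }\eta\to0.
\end{equation}

\textbf{Reduction to contractions.} Let $P_1,\dots,P_k$ be the normalized polynomials that define $s$. Expand $P_i=\sum_{j\le q}\langle h_{ij},\wick{x^{\otimes j}}\rangle$ with symmetric tensors $h_{ij}$, so that $|h_{ij}|\le1$. Fix $\eta>0$. By Carbery--Wright there is a smooth $F=\varphi(P_1,\dots,P_k)$ with $\E|F-s|\le\eta$ and $|\nabla\varphi|\le C_\eta$.

Let $\nu$ be the law of $Z$, to be chosen, and let $|f|\le1$. Put $\psi(x)=\int f(x+z)\,d\nu(z)$ and $g(z)=\E f(X+z)$. The covariance that we must bound is $\Cov(\psi,s)$, which is within $2\eta$ of $\Cov(\psi,F)$. The Hermite components of $\psi$ are $\psi^{(m)}=\langle\psi_m,\wick{x^{\otimes m}}\rangle$, where
\[
m!\,\psi_m=\int\nabla^mg\,d\nu.
\]
Bessel's inequality gives $|\nabla^mg|\le\sqrt{m!}$ and $|\psi_m|\le1$.

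The components with $m>m_0$ contribute at most $(\E|\nabla F|^2/m_0)^{1/2}$ to $\Cov(\psi,F)$. This is at most $\eta$ for a suitable $m_0=m_0(\eta)$. For $1\le m\le m_0$, integration by parts and the product formula for Wick powers give
\begin{equation}\label{contr}
|\E\psi^{(m)}F|=\frac1m|\E\nabla\psi^{(m)}\cdot\nabla F|\le C_\eta\sum_i\|\nabla\psi^{(m)}\cdot\nabla P_i\|_{L^2}\le C'_\eta\max_{i,j,r}|h_{ij}\otimes_r\psi_m|.
\end{equation}
Here $\otimes_r$ contracts $r$ pairs of indices, and $1\le r\le\min\{j,m\}$.

\textbf{Choice of the noise.} Fix $\zeta>0$. For all $i,j,r$, flatten $h_{ij}$ with $r$ column indices, and collect its unit right singular vectors with singular value above $\zeta$. This gives a list $\mathcal A$ of $O(\zeta^{-2})$ unit tensors, of orders between $1$ and $q$. Writing $r(A)$ for the order of $A$, we have
\[
|h_{ij}\otimes_r\psi_m|\le\zeta+\max_{A\in\mathcal A,\ r(A)=r}|A\otimes_r\psi_m|.
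\]
Apply Theorem~\ref{vdc} to each $A$ with radius $\epsilon/|\mathcal A|$, and let $\nu$ be the convolution of the resulting measures. It is supported in $\Delta$ and does not depend on $f$. For $r=r(A)\le m$ and every unit tensor $B$ of order $m-r$,
\[
m!\,|\langle A\otimes_r\psi_m,B\rangle|=\Big|\int A(\partial)\big(B(\partial)g\big)\,d\nu\Big|=O_{\eta,\zeta}(N^{r-1+2\tau-rb}).
\]
Since $b>1-1/r$, this tends to $0$ for small $\tau$. If $\zeta$ is small in terms of $\eta$, then \eqref{contr} gives $\sup_f|\Cov(\psi,s)|\le4\eta+o(1)$. Letting $\eta\to0$ slowly proves the theorem. \qed

\section{Proof of Theorem~\ref{ldat}}\label{app:ldat}

Let $s(x)=\sgn\langle H,x^{\otimes q}\rangle$ be the random feature.

\subsection{Survival above the Cutoff}

Put $\rho=N^{\bar b-1}$. The assumption $q>q^*$ says that $\rho^{2q}lN$ is polynomially small, and hence so is $\rho$.

\textbf{Denoising.} If $b\le(1+a)/2$, let $D(x)=x$. Otherwise let $D(x)$ be $x$ minus its best approximation of rank $l$. In the second case, for $\delta\in\Delta$, the matrix $D(X+\delta)-X$ has rank at most $2l$. Its operator norm is at most $2\|X\|$, because $\|D(X+\delta)\|\le\|X\|$. In both cases,
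\[
E=(D(X+\delta)-X)\,\mathbf 1\{\|X\|\le3\sqrt N\}\qquad\text{satisfies}\qquad|E|=O(\rho N).
\]
The event in the indicator has probability $1-o(1)$. We show that $\hat s=s\circ D$ works.

\textbf{One perturbation.} Put $v=N^{-q}((X+E)^{\otimes q}-X^{\otimes q})$ and $\Sigma_\delta=\E vv^\top$. Then $\tr\Sigma_\delta=O(\rho^2)$. For an independent copy $(X',E')$,
\[
\langle v,v'\rangle=(\alpha+\beta+\beta'+\zeta)^q-(\alpha+\beta)^q-(\alpha+\beta')^q+\alpha^q,
\]
where $\alpha,\beta,\beta',\zeta$ are $\langle X,X'\rangle$, $\langle E,X'\rangle$, $\langle X,E'\rangle$, $\langle E,E'\rangle$, each divided by $d$. Their $L^p$ norms are $O(1/N)$, $O(\rho/N)$, $O(\rho/N)$ and $O(\rho^2)$. Every monomial that does not cancel contains $\zeta$ or $\beta\beta'$. Therefore
\[
\|\Sigma_\delta\|\le(\E\langle v,v'\rangle^2)^{1/2}=O\big(\rho^2(\rho^2+1/N)^{q-1}\big).
\]
It follows that $lN\|\Sigma_\delta\|$ is polynomially small. If $q=1$ or $\rho^2\ge1/N$, this is the assumption. Otherwise it is $O(\rho^2lN^{2-q})$, which is $O((\rho^4lN)^{1/2})$ for $q=2$ and $O(\rho^2)$ for $q\ge3$.

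\textbf{All perturbations.} Discretizing the two factors of $\delta$ shows that $\Delta$ contains a $(1/N)$-net of size $\exp(O(lN\log N))$. By Gaussian concentration and a union bound, with probability $1-o(1)$ over $H$, all points of the net satisfy
\[
(\E_X\langle H,v\rangle^2)^{1/2}=|\Sigma_\delta^{1/2}H|\le\sqrt{\tr\Sigma_\delta}+O\big(\sqrt{\|\Sigma_\delta\|\,lN\log N}\big)=o(1).
\]
Under the joint law, $N^{-q}\langle H,X^{\otimes q}\rangle$ is asymptotically $N(0,1)$. So the error of $\hat s$ tends to $0$ uniformly on the net. If $\delta$ is within $1/N$ of a net point $\delta_0$, put $X_1=X+\delta-\delta_0$. Its law is within $1/N$ of $\gamma$ in total variation. Hence $\hat s(X+\delta)=\hat s(X_1+\delta_0)=s(X_1)$ with probability $1-o(1)$. By \eqref{stable}, $s(X_1)=s(X)$ with probability $1-o(1)$. \qed

\subsection{Erasure below the Cutoff}

Decreasing $a$ and $b$ shrinks $\Delta$. We may therefore assume that $a<1$ and $\frac12<b<\frac{1+a}2$, still with $q<q^*$. Put
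\[
\sigma=\epsilon/N,\qquad\theta=\epsilon^2/(lN),\qquad m=\epsilon^2\sigma^2=\theta^2l^2.
\]
Then $\sigma,\theta\to0$, $m\to\infty$ and $\sigma^{-2q}=o(lN)$. Let $c(x,x')$ be the cosine of the angle between $x$ and $x'$. The Gaussian process $H(x)=\langle H,(x/|x|)^{\otimes q}\rangle$ has covariance $c(x,x')^q$.

Let $\nu_0$ be the law of $\epsilon UV^\top/\sqrt l$, where $U,V$ are independent uniform $N\times l$ matrices with orthonormal columns. Take independent $X\sim\gamma$, $Z\sim\nu_0$ and a standard Gaussian tensor $H_0$. For $t\in\R$, let $Q_t$ be the law under which
\[
Y=X+Z,\qquad H=H_0+t\sigma^{-q}(Z/\epsilon)^{\otimes q}.
\]
The density of $(H,Y)$ under $Q_t$ with respect to $Q_0$ is
\[
\Lambda_t=\E_{Q_0}\big[\exp(t\sigma^{-q}H(Z)-t^2\sigma^{-2q}/2)\mid H,Y\big].
\]
We will show that, for fixed $t$,
\begin{equation}\label{lan}
\E_{Q_0}|\Lambda_t-\tilde\Lambda_t|\to0,\qquad\tilde\Lambda_t=\exp(tH(Y)-t^2/2).
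\end{equation}

\textbf{Overlap of independent samples.} For two perturbations put $\omega=c(Z,Z')/\sigma^2$, so that $\langle Z,Z'\rangle=m\omega$. Under $\nu_0\otimes\nu_0$, this inner product has the law of $(\epsilon^2/l)\sum_{i,k\le l}U_{ik}V_{ik}$. Since $l=o(N)$, a standard Gaussian $N\times l$ matrix with polar factor $U$ has conditional mean $(1+o(1))\sqrt N\,U$. Jensen's inequality then gives, for $|\lambda|\theta\le\frac12$,
\begin{equation}\label{mgf}
\log\E_{\nu_0\otimes\nu_0}e^{\lambda m\omega}\le-\frac{l^2}2\log\big(1-(1+o(1))\lambda^2\theta^2\big).
\end{equation}
The right side is at most $\lambda^2m$. For fixed $\lambda$ it is $(1+o(1))\lambda^2m/2$.

\textbf{Overlap of posterior samples.} Now let $Z,Z'$ be conditionally independent samples of $Z$ given $Y$. Let $\phi$, $p$ and $\tilde p$ be the densities of $\gamma$, $Y$ and $N(0,(1+\sigma^2)I)$. The event $\Omega_0=\{p(Y)\ge e^{-\sqrt m}\tilde p(Y)\}$ has probability at least $1-e^{-\sqrt m}$. Restricted to $\Omega_0$, the law of $(Z,Z')$ has density with respect to $\nu_0\otimes\nu_0$ at most
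\begin{align*}
e^{\sqrt m}\int\frac{\phi(x-Z)\phi(x-Z')}{\tilde p(x)}\,dx
&=e^{\sqrt m}\Big(1+\frac{\sigma^4}{1+2\sigma^2}\Big)^{d/2}\exp\Big(m\,\frac{(1+\sigma^2)\omega-1}{1+2\sigma^2}\Big)\\
&\le\exp\big(m(|\omega|-\tfrac12+o(1))\big).
\end{align*}
We claim that, for fixed $\zeta\in(0,1)$,
\begin{equation}\label{tail}
\E\big[\mathbf 1_{\Omega_0}\mathbf 1\{|\omega|>1+\zeta\}\,e^{t^2|\omega|^q}\big]\to0.
\end{equation}
On $1+\zeta<|\omega|\le32$, bound $e^{m|\omega|}$ by $e^{(1+\zeta)m|\omega|-\zeta(1+\zeta)m}$. By \eqref{mgf} with $\lambda=\pm(1+\zeta)$, this range contributes $O(e^{-m(\zeta^2/2-o(1))})$.

Next consider $x<|\omega|\le2x$ for dyadic $x\in[32,\sigma^{-2}]$. Put $\lambda=\frac12\min\{x,1/\theta\}\ge16$. By \eqref{mgf}, this range has $(\nu_0\otimes\nu_0)$-measure at most $2e^{-\lambda mx/2}$. Moreover $x^{q-1}=o(\lambda m)$, because
\[
\frac{x^{q-2}}m\le\max\Big\{\frac1m,\frac{\sigma^{-2q}}d\Big\}\to0,\qquad\frac{\theta x^{q-1}}m\le\frac{\sigma^{-2q}}{lN}\to0.
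\]
Hence $2mx+t^2(2x)^q\le\lambda mx/4$, and the range contributes at most $2e^{-4mx}$. Summing over $x$ proves \eqref{tail}.

\textbf{Second moment.} We have $c(Z,Y)/\sigma\to1$ in probability. Choose an event $\Omega\subset\Omega_0$, determined by $(Z,Y)$ and of probability $1-o(1)$, on which this convergence is uniform. Let $\Lambda'_t$ be $\Lambda_t$ with $\mathbf 1_\Omega$ inserted in the conditional expectation. Then $\E_{Q_0}|\Lambda_t-\Lambda'_t|=\Pr(\Omega^c)\to0$. Integrating over $H$ first, and using \eqref{tail} with $\zeta\downarrow0$, we find that under $Q_0$
\begin{gather*}
\E\Lambda_t'^2\le\E[\mathbf 1_{\Omega_0}e^{t^2|\omega|^q}]\le e^{t^2}+o(1),\qquad\E\tilde\Lambda_t^2=e^{t^2},\\
\E\Lambda'_t\tilde\Lambda_t=\E\big[\mathbf 1_\Omega\,e^{t^2(c(Z,Y)/\sigma)^q}\big]\to e^{t^2}.
\end{gather*}
Thus $\E(\Lambda'_t-\tilde\Lambda_t)^2\to0$, which proves \eqref{lan}.

\textbf{The adversary.} Fix $L\ge1$, draw $t\sim N(0,L^2)$, and let $Q$ be the resulting mixture of the laws $Q_t$. We have $c(X,Y)\to1$, $c(Z,Y)/\sigma\to1$ and $c(Z,X)/\sigma\to0$ in probability. So $H(X)$ is asymptotically $N(0,1)$, and $H(X)-(H(Y)-t)\to0$. It follows that $s(X)=\sgn(H(Y)-t)$ with probability $1-o(1)$.

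By \eqref{lan} and dominated convergence, the law of $(t,H,Y)$ is within $o(1)$ in total variation of the law defined by $\tilde\Lambda_t$. Under the latter, $H(Y)\sim N(0,1+L^2)$. Given $(H,Y)$, the variable $H(Y)-t$ is normal with mean $H(Y)/(1+L^2)$ and variance $L^2/(1+L^2)$. Therefore
\begin{equation}\label{hidden}
\E_Q\big|\E_Q[s(X)\mid H,Y]\big|\le C/L+o(1).
\end{equation}
Let the adversary use the conditional law of $Z$ given $H$ under $Q$. It is supported in $\Delta$. Since $X$ is independent of $(H,Z)$, the $Q$-average of $\sup_f|\Cov(f(X+Z),s(X))|$ is at most twice the right side of \eqref{hidden}.

It remains to return to a standard Gaussian $H$. The function $\E_{Q_0}[\tilde\Lambda_t\mid H]$ has mean $1$. Its second moment is $\E e^{t^2c(Y,Y')^q}\to1$, where $Y'$ is an independent copy of $Y$. With \eqref{lan}, this shows that the laws of $H$ under $Q$ and $Q_0$ are within $o(1)$ in total variation. Letting $L\to\infty$ slowly completes the proof. \qed

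\section{Proofs of Theorem~\ref{ood} and Proposition~\ref{at}}\label{app:ood}

Over the randomness of $u$, the second moments of $\E_\gamma u$ and $\E_\gamma us$ are at most $\E|\arcsin(c(X,X')^{q_{\rm inv}})|\to0$. Hence
\begin{equation}\label{cells}
\gamma(u=i,\,s=j)=\tfrac12\gamma(s=j)+o(1).
\end{equation}
In every domain, the law of $X$ given $y$ therefore has bounded density with respect to $\gamma$. In training domains this density is also bounded below. In particular, convergence to $f^*$ in $L^2(\gamma)$ implies the stated test risk and accuracy. By passing to almost surely convergent subsequences, we may treat the features as deterministic.

\textbf{Proof of Theorem~\ref{ood}.} By Theorems~\ref{mat} and~\ref{ldat}, $u$ survives with a decoder $\hat u$, and $s$ is erased by some $Z$. The predictor $\hat f=\mu\hat u$ has $R_\Delta(\hat f)\le R^*+o(1)$, and its penalty in (iii) is $o(1)$.

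For any predictor $h$,
\[
\E_e[(y-f^*(X))h(X+Z)]=\E_\gamma[\kappa(u(X),s(X))\,h(X+Z)],
\]
where
\[
\kappa(i,j)=\frac{\E_e[(y-\mu i)\mathbf 1\{U=i,S=j\}]}{\gamma(u=i,s=j)}.
\]
Since $\E_e[y\mid U]=\mu U$, \eqref{cells} gives $\sum_j\gamma(s=j)\kappa(i,j)=o(1)$. Thus $\kappa(i,j)=\kappa'(i)(j-\E_\gamma s)+o(1)$ with $\kappa'$ bounded. Replacing $u(X)$ by $\hat u(X+Z)$ costs $o(1)$. What remains is the covariance of $s(X)$ with a bounded function of $X+Z$, which is $o(1)$. Therefore, uniformly in $h$,
\begin{equation}\label{pyth}
\E_e(h(X+Z)-y)^2=R^*+\E_e(h(X+Z)-f^*(X))^2+o(1).
\end{equation}
This proves (i), with every $\nu_e$ equal to the law of $Z$.

For (ii), consider the average risk against the given adversary. It is at most $R^*+o(1)$ at $f$ and at $\hat f$, and at least $R^*-o(1)$ at $(f+\hat f)/2$. The parallelogram identity gives $\E_1\int(f-\hat f)^2(X+\delta)\,d\nu_1\to0$. Since $\hat f(X+\delta)=f^*(X)$ with probability $1-o(1)$, Jensen's inequality proves (ii).

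For (iii), the value at $f$ is at most $R^*+o(1)$, by comparison with $\hat f$. By (i), the penalty is $o(1)$, so $\E_1(f(X+Z)-f(X))^2\to0$. By \eqref{pyth}, $\E_1(f(X+Z)-f^*(X))^2\to0$. The triangle inequality finishes the proof. \qed

\textbf{Proof of Proposition~\ref{at}.} The pooled training data form one domain, whose parameter is the mean of the $p_e$. Suppose that, along a subsequence, near-minimizers satisfy $\|f-f^*\|_{L^2(\gamma)}\to0$ and $\epsilon\to\epsilon_0\in[0,\infty]$.

Let $\epsilon_0=0$. The Bayes predictor is a fixed function of $(u,s)$, and its clean risk is a constant smaller than $R^*$. By \eqref{stable}, its adversarial risk exceeds this by $o(1)$. But $f$ has risk at least $R^*-o(1)$, a contradiction.

Let $\epsilon_0>0$. The adversarial risk is $\E(1-V)^2$, where $V=\inf_{|\delta|\le\epsilon}yf(X+\delta)$. With probability $1-o(1)$ we have $V\le\mu yU+o(1)$. The set $\{f\le-\mu+o(1)\}$ has Gaussian measure $\frac12+o(1)$. By Gaussian isoperimetry, its $\epsilon$-neighborhood covers a constant fraction of $\{u=1\}$. Counting also the samples with $y\ne U$, we get
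\[
\Pr[V\le-\mu+o(1)]\ge1-\pi+\kappa_0
\]
for a constant $\kappa_0>0$. Clipping $f$ to $[-r,r]$, where $0<r<\mu$, clips $V$ in the same way. It lowers the risk by at least
\[
(\mu-r)\big[(1-\pi+\kappa_0)(2+\mu+r)-(\pi-\kappa_0)(2-\mu-r)\big]-o(1).
\]
The bracket tends to $4\kappa_0$ as $r\uparrow\mu$, so $f$ is not a near-minimizer.

Finally, let $\epsilon\to\infty$. Fix $\eta\in(0,\frac12)$, and let $r_-\le r_+$ be the $\eta$- and $(1-\eta)$-quantiles of $f$ under $\gamma$. By isoperimetry, all but $o(1)$ of the images lie within $\epsilon$ of both $\{f\le r_-\}$ and $\{f\ge r_+\}$. The risk is thus at least
\[
\tfrac12(1-r_-)^2+\tfrac12(1+r_+)^2-o(1)\ge1+\tfrac12(r_-^2+r_+^2)-o(1).
\]
The zero predictor has risk $1$, so $r_\pm\to0$ for every $\eta$. Hence $f\to0$ in $L^2(\gamma)$. \qed

\end{document}
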